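\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\title{The Ultimate Ruin Constraint Is Convex:\\ Equity Allocation and Portfolio Selection\\ in the Cram\'er--Lundberg Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider an insurer with constant underwriting levels, whose unit results form a L\'evy process with positive finite means and no upward jumps. The least equity that keeps the probability of ultimate ruin within a given level is a Value-at-Risk. We prove that it is nevertheless subadditive, at every level, for all claim laws and for any dependence between the lines. Portfolio selection under exact ultimate ruin constraints is therefore a convex program, and the equity can be allocated so that no sub-portfolio is charged more than it would need alone. In the compound Poisson case this allocation is unique and explicit, provided that the equity is positive and is not an atom of the claim size. A group of independent subsidiaries, however many, needs at most $4$ times the largest stand-alone equity, and the best constant tends to $1.69103\ldots$ as the level tends to zero. In discrete time, with i.i.d.\ annual results, subadditivity fails by at most one annual premium, and this bound is sharp.

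\medskip\noindent
{\bf JEL classification:} C61, C71, G11, G22, G32
\end{abstract}

\section{Introduction}

An insurance holding $H$ owns $\aleph$ subsidiaries, each of which writes several types of contracts. Its management has to \emph{choose the underwriting levels and share out the equity so as to maximize the expected profit, under prescribed bounds on the ruin probabilities of $H$ and of each subsidiary.} Taflin \cite{T} gave this problem a probabilistic form and met two obstacles. The ruin constraints have no visible convexity, so he replaced them by stronger constraints on variances. Moreover, the optimum does not determine the allocation of the equity, and he concluded that an arbitrage principle was missing.

We remove both obstacles in the classical setting of risk theory: continuous time, constant underwriting levels and an infinite horizon. Let the accumulated result $X$ be a L\'evy process without upward jumps, with expected annual profit $m(X)>0$. Let $\Psi(K,X)$ be its ruin probability for the initial equity $K$. Our main result is that
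\begin{equation}\label{intro}
 (K,X)\longmapsto m(X)\,\frac{\Psi(K,X)}{1-\Psi(K,X)}
\end{equation}
is jointly convex, on any convex family of such processes. Since $m$ is linear, the constraint $\Psi\le\epsilon$ is convex. Equivalently, the least admissible equity $\rho_\epsilon(X)$ is subadditive. Apart from a finite mean, nothing is assumed about the claim laws, and claims of different lines caused by the same event may depend on each other in any way.

We develop this in three directions. First, the optimization problem becomes a convex program, and an arbitrage-free allocation exists. In the compound Poisson model both the portfolio and the allocation are unique under non-degeneracy conditions. Second, for independent subsidiaries the sum of the stand-alone equities can be replaced by a universal multiple of their maximum, and we find the limit of the best multiple as $\epsilon\to0$. Third, we find the exact extent to which subadditivity can fail when ruin is observed only once a year.

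The quantity $\rho_\epsilon(X)$ is a quantile of the maximal loss, and quantiles generally violate the subadditivity axiom of \cite{ADEH}. It was considered as a risk measure in \cite{CDK} and studied in the compound Poisson model by Trufin, Albrecher and Denuit \cite{TAD}. Particular situations in which pooling is beneficial, for this or related ruin criteria, are identified in \cite{TAD,MT,DFR}. Delsing, Mandjes, Spreij and Winands \cite{DMSW} prove subadditivity for Brownian motions with drift, and they study gradient allocations. Other authors obtain coherence by replacing the ruin probability with a measure of the severity of ruin; see \cite{LZ} and its references. To our knowledge, the subadditivity of $\rho_\epsilon$ was not known for general compound Poisson claims.

The proof joins two facts from other fields. The function (\ref{intro}) is the long-run rate of capital injection needed to hold the equity in $[0,K]$. In storage theory this is a known formula for the loss rate of a finite dam (see \cite{Tak,AP}). On the other hand, that rate is a convex functional of the path. Kumaran, Mandjes and Stolyar \cite{KMS} proved its convexity in the buffer size and the capacity of a fluid queue. We connect the two through \L ochowski's level crossing identity \cite{L}, which also gives an inequality for processes that are not L\'evy. Our arbitrage principle is the core condition of Aubin \cite{Au}, which Denault \cite{De} and Kalkbrener \cite{Ka} applied to risk capital. What is new is that the ruin criterion can satisfy it.

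Taflin's own model has a finite horizon and adapted underwriting levels, and we do not claim that it is convex. Indeed, subadditivity fails for finite horizons (Remark \ref{finite}).

The general model is presented in \S\ref{general}, the compound Poisson model in \S\ref{poisson}, independent subsidiaries in \S\ref{indep} and annual accounts in \S\ref{annual}. All proofs are in \S\ref{proofs}.

\section{The model and main results}

\subsection{General L\'evy model}\label{general}

A result process is a c\`adl\`ag process $X$ with $X(0)=0$. Its value $X(t)$ is the premiums minus the claims up to time $t$. For $K\in\R$ and $0<\epsilon<1$ we put
\begin{equation}\label{defs}
\begin{gathered}
 M(X)=-\inf_{t\ge0}X(t),\qquad \Psi(K,X)=P(M(X)>K),\\
 \rho_\epsilon(X)=\min\{K\ge0:\Psi(K,X)\le\epsilon\}.
\end{gathered}
\end{equation}
A L\'evy process or a random walk is called \emph{profitable} if $m(X)=E(X(1))$ is finite and strictly positive. Then $M(X)<\infty$ a.s., and the minimum in (\ref{defs}) exists because $\Psi$ is right continuous in $K$. We write $\omega(p)=p/(1-p)$ for the odds of a probability $p$, with $\omega(1)=\infty$.

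\begin{theorem}\label{main}
Let $X^{(1)},\dots,X^{(\aleph)}$ and their sum $X$ be profitable L\'evy processes, and suppose that $X$ has no upward jumps. If $K^{(j)}\ge0$ and $K=\sum_jK^{(j)}$, then
\begin{equation}\label{pool}
 m(X)\,\omega\bigl(\Psi(K,X)\bigr)\le\sum_{j}m(X^{(j)})\,\omega\bigl(\Psi(K^{(j)},X^{(j)})\bigr).
\end{equation}
In particular $\Psi(K,X)\le\max_j\Psi(K^{(j)},X^{(j)})$, and
\begin{equation}\label{subadd}
 \rho_\epsilon(X)\le\sum_j\rho_\epsilon(X^{(j)})\qquad\text{for all }0<\epsilon<1 .
\end{equation}
\end{theorem}

\begin{remark}\label{finite}\rm
The parts $X^{(j)}$ may jump upwards, for instance through internal reinsurance. So no splitting of $X$ into profitable L\'evy processes lowers the total required equity. For the one-period Value-at-Risk, splitting can lower it \cite{ELW}.

The infinite horizon is essential. Given a horizon $T$, choose $0<\lambda<c<1/(2T)$. Take two independent portfolios with premium rate $c$ and claims of size $1$ arriving at Poisson rate $\lambda$. With zero equity, each is ruined before $T$ with probability $\epsilon=1-e^{-\lambda T}$. With any equity in $[0,1-2cT)$, their sum is ruined before $T$ with probability $1-e^{-2\lambda T}>\epsilon$.
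\end{remark}

We turn to portfolio selection. There are $N$ types of contracts, and $u_i(t)$ is the accumulated result of one unit of type $i$. We assume:
\begin{itemize}
\item[$h_1$)] $u=(u_1,\dots,u_N)$ is a L\'evy process in $\R^N$. Each $u_i$ has no upward jumps and has a finite mean $\mu_i=E(u_i(1))>0$.
\end{itemize}
A portfolio is a vector $\theta\in\R_+^N$. We write $m(\theta)=\theta\cdot\mu$, $\Psi(K,\theta)$ and $\rho_\epsilon(\theta)$ for the quantities attached to $X=\theta\cdot u$. The types are partitioned among the subsidiaries, which gives a decomposition $\theta=\sum_j\theta^{(j)}$.

The equity $K>0$ of $H$ is given. The unknowns are $\theta$ and the equities $K^{(j)}\ge0$. The constraints, modelled on those of \cite{T}, are:
\begin{itemize}
\item[$c_1$)] $\sum_jK^{(j)}=K$ (budget);
\item[$c_2$)] $m(\theta)\ge rK$, for a given $r$ (return on equity);
\item[$c_3$)] $\Psi(K,\theta)\le\epsilon$ (ruin of $H$);
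\item[$c_4$)] $\Psi(K^{(j)}-b^{(j)}(\theta^{(j)}),\theta^{(j)})\le\epsilon^{(j)}$ for each $j$, where $0<\epsilon^{(j)}<1$ and the solvency margin $b^{(j)}$ is continuous and convex (solvency of a subsidiary that receives no transfers);
\item[$c_5$)] $\theta\in\Theta$, a compact convex subset of $\R^N_+$ (market).
\end{itemize}
Let $\mathcal C$ be the set they define. The problem is to maximize $m(\theta)$ over $\mathcal C$.

If the equity is pooled and ($c_4$) is dropped, the problem fixes only the sum of the $K^{(j)}$. This is the degeneracy found in \cite{T}. To remove it, we charge each unit of type $i$ with an amount $k_i$ of equity. We call $k\in\R^N$ an \emph{arbitrage-free allocation at $\theta$} if
\begin{equation}\label{arb}
 \theta\cdot k=\rho_\epsilon(\theta)\qquad\text{and}\qquad\theta'\cdot k\le\rho_\epsilon(\theta')\quad\text{for all }\theta'\in\R^N_+ .
\end{equation}
Subsidiary $j$ is then charged $\theta^{(j)}\cdot k$. The second condition says that no portfolio, and in particular no coalition of subsidiaries, can free equity by moving to a separate company with the same ruin level. The charges are internal accounting quantities and may be negative.

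\begin{theorem}\label{program}
Assume ($h_1$).
\begin{itemize}
\item[i)] The function $\rho_\epsilon$ is convex and positively homogeneous on $\R^N_+$. The set $\{(K,\theta):\Psi(K,\theta)\le\epsilon\}$ is a closed convex cone.
\item[ii)] The set $\mathcal C$ is compact and convex. If it is non-empty, the problem has a solution, and every local solution is global.
\item[iii)] An arbitrage-free allocation exists at every $\theta$ with strictly positive coordinates.
\end{itemize}
\end{theorem}
In (iii), types that are not written can simply be deleted.

\subsection{Compound Poisson model}\label{poisson}

For the uniqueness results we use the following hypotheses:
\begin{itemize}
\item[$h_2$)] $u(t)=pt-\sum_{l\le n(t)}Y^l$, where $p\in\R^N$, $n(t)$ is a Poisson process of rate $\lambda>0$, and the $Y^l$ are independent copies of a vector $Y\in\R^N_+$, independent of that process;
\item[$h_3$)] for every $\delta>0$, the points of norm less than $\delta$ in the support of $Y$ span $\R^N$.
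\end{itemize}

\begin{theorem}\label{alloc}
Assume ($h_1$) and ($h_2$). Let $\theta$ have strictly positive coordinates, and suppose that $K=\rho_\epsilon(\theta)$ satisfies $K>0$ and $P(\theta\cdot Y=K)=0$. Let $F$ be the distribution function of $M(\theta\cdot u)$, and $F_2$ that of the sum of two independent copies of it. Then $F'(K)$ exists and is positive, and the only arbitrage-free allocation at $\theta$ is
\begin{equation}\label{formula}
 k_i=\frac{p_iF_2(K)-\lambda E\bigl(Y_i\,F_2(K-\theta\cdot Y)\bigr)-(1-\epsilon)\mu_i}{m(\theta)\,F'(K)} .
\end{equation}
\end{theorem}
For fixed $\theta$, the conditions on $K$ hold for all but countably many $\epsilon<\Psi(0,\theta)$. If the vector (\ref{formula}) is proportional to $\mu$, so that all contracts earn the same return on allocated equity, then (\ref{arb}) shows that $\theta$ has the largest expected profit among all portfolios satisfying ($c_3$).

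\begin{theorem}\label{unique}
Assume ($h_1$)--($h_3$) and let $K>0$. If $\theta\ne\theta'$ are portfolios with $m(\theta)=m(\theta')$, then
\[
 \Psi\bigl(K,\tfrac12(\theta+\theta')\bigr)<\max\{\Psi(K,\theta),\Psi(K,\theta')\}.
\]
Consequently, if ($c_3$) and ($c_5$) are compatible and the maximum of $m$ under these two constraints is less than $\max_\Theta m$, then it is attained at exactly one portfolio.
\end{theorem}

\subsection{Independent subsidiaries}\label{indep}

Under independence the sum in (\ref{subadd}) can be replaced by a multiple of the maximum. Let $\Gamma(\epsilon)$ be the least constant such that
\[
 \rho_\epsilon\Bigl(\sum_jX^{(j)}\Bigr)\le\Gamma(\epsilon)\max_j\rho_\epsilon(X^{(j)})
\]
for every finite family of independent profitable L\'evy processes without upward jumps. Let $s_1=2$ and $s_{i+1}=s_i(s_i-1)+1$. This is Sylvester's sequence $2,3,7,43,\dots$.

\begin{theorem}\label{sylv}
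We have $\Gamma(\epsilon)\le4$ for all $0<\epsilon<1$, and
\[
 \lim_{\epsilon\to0}\Gamma(\epsilon)=\gamma:=\sum_{i\ge1}\frac1{s_i-1}=1+\frac12+\frac16+\frac1{42}+\cdots=1.69103\ldots
\]
\end{theorem}
The constant $\gamma$ is known from bin packing \cite{BC,LL}. The combinatorial step of our proof, Lemma \ref{knap}, is a variant of the argument used there.

\subsection{Annual accounts and dependent periods}\label{annual}

Theorem \ref{main} is a case of an inequality that does not need independent increments. Let $X$ be a result process adapted to a complete right continuous filtration. We call $X$ \emph{regular} if, for a constant $m=m(X)>0$,
\begin{equation}\label{lln}
 X(t)/t\to m\quad\text{a.s.},\qquad E\sup_{t\le T}|X(t)-mt|=o(T).
\end{equation}
Let $\underline\Psi(K,X)$ and $\overline\Psi(K,X)$ be the best constants such that
\[
 \underline\Psi(K,X)\le P\Bigl(\inf_{t\ge\sigma}X(t)<X(\sigma)-K\Bigm|\mathcal F_\sigma\Bigr)\le\overline\Psi(K,X)
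\]
a.s.\ on $\{\sigma<\infty\}$, for every stopping time $\sigma$. In a cyclic market, these are the ruin probabilities from the best and from the worst starting conditions.

\begin{theorem}\label{regular}
Let $X^{(1)},\dots,X^{(\aleph)}$ and their sum $X$ be regular, each for a filtration of its own. Suppose that the upward jumps of $X$ are at most $J\ge0$. If $K^{(j)}>0$ and $K=\sum_jK^{(j)}$, then
\[
 m(X)\,\omega\bigl(\underline\Psi(K+J,X)\bigr)\le\sum_jm(X^{(j)})\,\omega\bigl(\overline\Psi(K^{(j)},X^{(j)})\bigr).
\]
\end{theorem}

We regard a random walk as a process that is constant between integer times. An annual result cannot exceed the annual premium, so in the next theorem $J$ may be taken to be the annual premium income of $H$.

\begin{theorem}\label{walk}
Let $X^{(1)},\dots,X^{(\aleph)}$ and their sum $X$ be profitable random walks, and let the steps of $X$ be at most $J$. Then
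\[
 \rho_\epsilon(X)\le\sum_j\rho_\epsilon(X^{(j)})+J .
\]
For no $\epsilon\in(0,1)$ can $J$ be replaced by $\alpha J$ with a constant $\alpha<1$ independent of $\aleph$.
\end{theorem}
Running the example that proves sharpness on a Poisson clock shows that upward jumps of $X$ cannot be allowed in Theorem \ref{main}.

\section{Proofs}\label{proofs}

For a c\`adl\`ag function $x$, $K>0$ and $T<\infty$, put
\[
 V_T(K,x)=\sup\sum_{i=1}^k\bigl(x(a_i)-x(b_i)-K\bigr),
\]
where the supremum is over $k\ge0$ and $0\le a_1<b_1<\dots<a_k<b_k\le T$. As a supremum of linear functions of $(K,x)$, it satisfies
\begin{equation}\label{Vsub}
 V_T(K+K',x+x')\le V_T(K,x)+V_T(K',x').
\end{equation}
For $y\in\R$, let $\mathcal N_T(y)$ be the largest $k$ for which there are such times with $x(a_i)>y+K$ and $x(b_i)<y$ for all $i$. This is the number of downcrossings of $[y,y+K]$. We put $\mathcal N_\infty=\sup_T\mathcal N_T$. The next lemma is due to \L ochowski \cite[Theorem 1]{L}. We include a short proof.

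\begin{lemma}\label{cross}
$V_T(K,x)=\int_\R\mathcal N_T(y)\,dy$.
\end{lemma}
Proof: By right continuity, $V_T$ and $\mathcal N_T(y)$ are the increasing limits of their values on the dyadic subdivisions of $[0,T]$. So it suffices to treat a finite sequence $x_0,\dots,x_n$.

The term $x(a_i)-x(b_i)-K$ is at most the length of the possibly empty interval $(x(b_i),x(a_i)-K)$. Each $y$ lies in at most $\mathcal N_T(y)$ of these intervals. Hence $V_T\le\int\mathcal N_T$.

Conversely, let $w_0=x_0-K$, and let $w_l$ be the point of $[x_l-K,x_l]$ nearest to $w_{l-1}$. If $x_a>y+K$ and $x_b<y$, then $w_a>y>w_b$. Therefore
\[
 \int\mathcal N_T(y)\,dy\le\sum_l(w_{l-1}-w_l)_+ .
\]
At time $0$ and at each increase of $w$ we have $w_l=x_l-K$. At each decrease we have $w_l=x_l$. Group the decreases into maximal runs not interrupted by an increase. A run contributes $x_a-K-x_b$, where $b$ is its last time and $a$ is the time of the last increase before it, or $0$ if there is none. The intervals $[a,b]$ are disjoint, so the total is at most $V_T$. \hfill$\square$

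\begin{lemma}\label{rate}
Let $X$ be regular, $m=m(X)$ and $K>0$. Then
\[
 \limsup_{T\to\infty}T^{-1}E(V_T(K,X))\le m\,\omega\bigl(\overline\Psi(K,X)\bigr).
\]
If the upward jumps of $X$ are at most $J$, then also
\[
 \liminf_{T\to\infty}T^{-1}E(V_T(K,X))\ge m\,\omega\bigl(\underline\Psi(K+J,X)\bigr).
\]
\end{lemma}
Proof: Fix $y$. Put $\tau_0=0$ and, for $k\ge1$,
\[
 \sigma_k=\inf\{t\ge\tau_{k-1}:X(t)>y+K\},\qquad\tau_k=\inf\{t\ge\sigma_k:X(t)<y\}.
\]
When these stopping times are finite, $X(\sigma_k)\ge y+K$ and $X(\tau_k)\le y$, so $\sigma_k<\tau_k<\sigma_{k+1}$. It follows that $\mathcal N_\infty(y)$ is the number of $k\ge1$ with $\tau_k<\infty$. Since $X(t)\to\infty$, the time $\sigma_k$ is a.s.\ finite whenever $\tau_{k-1}$ is.

For the upper bound let $q=\overline\Psi(K,X)$. We may assume $q<1$. On $\{\sigma_k<\infty\}$ we have $P(\tau_k<\infty\mid\mathcal F_{\sigma_k})\le q$. Moreover $\mathcal N_T(y)=0$ unless $\sigma_1\le\tau_1\le T$. Conditioning at $\sigma_1$, and alternatively at $\tau_1$, we get
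\begin{align*}
 E(\mathcal N_T(y))&\le\omega(q)\,P\bigl(\sup_{t\le T}X(t)\ge y+K\bigr),\\
 E(\mathcal N_T(y))&\le(1-q)^{-1}P\bigl(\inf_{t\le T}X(t)\le y\bigr).
\end{align*}
We integrate the first bound over $y\ge-K$ and the second over $y<-K$. By Lemma \ref{cross} and (\ref{lln}),
\[
 E(V_T)\le\omega(q)E\sup_{t\le T}X(t)+(1-q)^{-1}E\sup_{t\le T}(-X(t))=\omega(q)mT+o(T).
\]

For the lower bound let $q=\underline\Psi(K+J,X)$ and $y\ge0$. The bound on the jumps gives $X(\sigma_k)\le y+K+J$. Hence $P(\tau_k<\infty\mid\mathcal F_{\sigma_k})\ge q$ on $\{\sigma_k<\infty\}$, and $P(\mathcal N_\infty(y)\ge k)\ge q^k$. Fix $0<m'<m$. The event $A_T=\{\inf_{t\ge T}X(t)\ge m'T\}$ has probability tending to $1$, and on it $\mathcal N_T(y)=\mathcal N_\infty(y)$ for all $y\le m'T$. So for $0\le y\le m'T$ and every $k$,
\[
 E(\mathcal N_T(y))\ge E(\mathcal N_\infty(y)\wedge k)-kP(A_T^c)\ge q+\dots+q^k-kP(A_T^c).
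\]
Lemma \ref{cross} gives $\liminf E(V_T)/T\ge m'(q+\dots+q^k)$. Now let $m'\to m$ and $k\to\infty$. \hfill$\square$

\bigskip\noindent
\textbf{Proof of Theorems \ref{main} and \ref{regular}.}
By (\ref{Vsub}), on every path,
\[
 V_T(K,X)\le\sum_jV_T(K^{(j)},X^{(j)}).
\]
Take expectations and divide by $T$. Apply the lower bound of Lemma \ref{rate} on the left and the upper bound on the right. This proves Theorem \ref{regular}.

Profitable L\'evy processes and random walks are regular. The first part of (\ref{lln}) is the strong law of large numbers. For the second part, let $\eta>0$ and truncate the jumps at a high level. This writes $X(t)-mt$ as a martingale with variance $O(t)$ plus a process whose expected total variation on $[0,T]$ is at most $\eta T$, up to a bounded term in the case of a walk. By Doob's inequality the expected supremum is at most $O(\sqrt T)+\eta T$.

For these processes the strong Markov property gives $\underline\Psi=\overline\Psi=\Psi$. So Theorem \ref{regular} with $J=0$ gives (\ref{pool}) when all $K^{(j)}>0$. The general case follows from the right continuity of $\Psi$. The remaining assertions hold because $m(X)=\sum_jm(X^{(j)})$ and $\omega$ is strictly increasing. \hfill$\square$

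\bigskip\noindent
\textbf{Proof of Theorem \ref{program}.}
For $\theta\ne0$, the process $\theta\cdot u$ is a profitable L\'evy process without upward jumps, and $\rho_\epsilon(0)=0$. So $\rho_\epsilon$ is subadditive by (\ref{subadd}). It is clearly positively homogeneous, hence convex. The set in (i) is its epigraph. For each path of $u$, the set of pairs $(K,\theta)$ that lead to ruin is open. By Fatou's lemma $\Psi$ is lower semicontinuous, so the epigraph is closed.

Constraints ($c_3$) and ($c_4$) read
\[
 \rho_\epsilon(\theta)\le K,\qquad\rho_{\epsilon^{(j)}}(\theta^{(j)})+b^{(j)}(\theta^{(j)})\le K^{(j)} .
\]
Thus $\mathcal C$ is closed, convex and bounded. As $m$ is linear, (ii) follows.

At an interior point $\theta$ of $\R^N_+$ the convex function $\rho_\epsilon$ has a subgradient $k$, that is, $\rho_\epsilon(\theta')\ge\rho_\epsilon(\theta)+(\theta'-\theta)\cdot k$ for all $\theta'$. The choices $\theta'=0$ and $\theta'=2\theta$ give $\theta\cdot k=\rho_\epsilon(\theta)$, and (\ref{arb}) follows. \hfill$\square$

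\bigskip\noindent
\textbf{Proof of Theorem \ref{alloc}.}
For $y\in\R^n_+$, let $v_n(x;y)$ be the volume of $\{z\in\prod_l[0,y_l]:\sum_lz_l\le x\}$, and let $v_0(x)=1_{\{x\ge0\}}$. Write $c=\theta\cdot p$, $m=m(\theta)$ and $S_l=\theta\cdot Y^l$. By the Pollaczek--Khinchine formula \cite{AA}, the law of $M(\theta\cdot u)$ is $m/c$ times the sum of the convolution powers of the measure $(\lambda/c)P(S_1>z)\,dz$ on $(0,\infty)$. Hence, for every portfolio $\theta\neq0$,
\begin{align}
 F(x,\theta)&=m\sum_{n\ge0}\lambda^nc^{-n-1}E\,v_n(x;S_1,\dots,S_n),\label{PK}\\
 F_2(x,\theta)&=m^2\sum_{n\ge0}(n+1)\lambda^nc^{-n-2}E\,v_n(x;S_1,\dots,S_n).\notag
\end{align}
In particular $F$ is continuous in $x\ge0$ and $\theta\ne0$. For $n\ge1$, inclusion and exclusion give
\[
 v_n(x;y)=\frac1{n!}\sum_{A\subset\{1,\dots,n\}}(-1)^{|A|}\Bigl(x-\sum_{l\in A}y_l\Bigr)_+^n .
\]
So $v_n$ is $C^1$ for $n\ge2$, while $v_1(x;y)=x\wedge y$ for $x\geq 0$. The partial derivatives of $v_n$ are volumes of sections and are bounded by $x^{n-1}/(n-1)!$. In particular
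\[
 \partial v_n/\partial y_n=v_{n-1}(x-y_n;y_1,\dots,y_{n-1}).
\]

Since $P(S_1=K)=0$ and $Y$ is integrable, dominated convergence shows that $F$ is differentiable at $(K,\theta)$ and that (\ref{PK}) can be differentiated term by term. By symmetry in $S_1,\dots,S_n$ we obtain
\begin{equation}\label{dF}
 m\,\frac{\partial F}{\partial\theta_i}=\mu_iF(K)-p_iF_2(K)+\lambda E\bigl(Y_iF_2(K-\theta\cdot Y)\bigr).
\end{equation}
Also $\partial v_n/\partial x>0$ at $x=K$ when all $S_l>0$ and $\sum_lS_l>K$. This event has positive probability for large $n$, because $K>0$ forces $P(S_1>0)>0$. Thus $F'(K)>0$.

Let $k$ be arbitrage-free at $\theta$. Such a $k$ exists by Theorem \ref{program}. For $\theta'$ near $\theta$ we have $0<\theta'\cdot k\le\rho_\epsilon(\theta')$. By continuity $F(\rho_\epsilon(\theta'),\theta')=1-\epsilon$. Hence $F(\theta'\cdot k,\theta')\le1-\epsilon$, with equality at $\theta'=\theta$. The gradient in $\theta'$ therefore vanishes at $\theta$, that is, $k_iF'(K)+\partial F/\partial\theta_i=0$. With (\ref{dF}) this is (\ref{formula}). \hfill$\square$

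\bigskip\noindent
\textbf{Proof of Theorem \ref{unique}.}
We derive the pooling inequality a second time, in a way that shows the case of equality. Both portfolios are non-zero. Put $c=\theta\cdot p$, $S=\theta\cdot Y$, $\psi=\Psi(\cdot,\theta)$ and $h(z)=\int_0^z\psi$. Note that $\psi=1$ on $(-\infty,0)$. The renewal equation for the ruin probability \cite{AA} reads
\begin{equation}\label{renew}
 c\psi(z)=\lambda\int_0^\infty P(S>x)\psi(z-x)\,dx=\lambda E\bigl(h(z)-h(z-S)\bigr),\quad z\ge0 .
\end{equation}
In this proof a prime marks the same objects for $\theta'$, and a tilde marks those for $\theta+\theta'$.

Let $Z$ be the process in $[0,K]$ that rises at rate $c$, is stopped at $K$, and jumps from $z$ to $(z-S)_+$ at a claim. Define $Z'$ likewise, from the same claim events. The pair $(Z,Z')$ reaches $(K,K)$ after every claim-free period of length $\max(K/c,K/c')$. It is therefore regenerative and has a stationary law, under which we work. With $(S,S')$ independent of $(Z,Z')$, the rates of dividends and of capital injections are
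\[
 D=cP(Z=K)>0,\qquad L=\lambda E(S-Z)_+ .
\]

The generator applied to a $C^1$ function has stationary mean zero. We use this first for $h(z)$. Since $h((z-S)_+)=h(z-S)+(S-z)_+$, equation (\ref{renew}) gives $L=\psi(K)D$. Likewise $L'=\psi'(K)D'$.

Next we use it for $\tilde h(z+z')$. As $\tilde h$ is $1$-Lipschitz,
\[
 \tilde h\bigl((z-S)_++(z'-S')_+\bigr)\le\tilde h(z+z'-S-S')+(S-z)_++(S'-z')_+ .
\]
Together with (\ref{renew}) for $\theta+\theta'$, this yields
\begin{equation}\label{second}
 E\Bigl(\bigl(c1_{\{Z=K\}}+c'1_{\{Z'=K\}}\bigr)\tilde\psi(Z+Z')\Bigr)\le\psi(K)D+\psi'(K)D' .
\end{equation}
By ($h_3$) we have $P(S+S'>0)>0$, so $\tilde\psi$ is strictly decreasing on $[0,\infty)$ by (\ref{PK}). The left side of (\ref{second}) is thus at least $\tilde\psi(2K)(D+D')$. Equality requires that $\{Z=K\}=\{Z'=K\}$ a.s.

Now $\tilde\psi(2K)=\Psi(K,\frac12(\theta+\theta'))$. Suppose that this number is at least $\max\{\psi(K),\psi'(K)\}$. Then $\psi(K)=\psi'(K)$ and $\{Z=K\}=\{Z'=K\}$ a.s. Consider a claim that occurs in the state $(K,K)$ and is followed by a long claim-free period. The two processes return to $K$ after the times $(S\wedge K)/c$ and $(S'\wedge K)/c'$. These times must be a.s.\ equal, for otherwise a positive fraction of time would be spent with exactly one process at $K$.

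Let $T_1,T_2,\dots$ be independent copies of this common time. Capping the $S_l$ at $K$ does not change $v_n(K;\cdot)$, so (\ref{PK}) gives
\[
 \frac{1-\psi(K)}{m(\theta)}=\frac1c\sum_{n\ge0}\lambda^nE\,v_n(K/c;T_1,\dots,T_n).
\]
The same formula holds with primes, for the same $T_l$. The left sides agree, and the right side is strictly decreasing in $c$. Hence $c=c'$, and $S\wedge K=S'\wedge K$ a.s. Thus $(\theta-\theta')\cdot y=0$ for all small $y$ in the support of $Y$. By ($h_3$) we get $\theta=\theta'$, a contradiction.

Finally, if there were two optimal portfolios, their midpoint would satisfy ($c_3$) strictly. By continuity, a small move from it towards a maximizer of $m$ on $\Theta$ would keep ($c_3$) and ($c_5$) and increase $m$. \hfill$\square$

\bigskip
For Theorem \ref{sylv} we note the identities
\[
 \sum_{i<k}\frac1{s_i}=1-\frac1{s_k-1},\qquad\gamma-1=\sum_{i\ge1}\frac1{s_i(s_i-1)} .
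\]
A \emph{pattern} is a possibly empty list of integers $2\le n_1\le\dots\le n_r$. Its \emph{cost} is $\kappa=\sum1/n_i$, and its \emph{length} is $\Lambda=\sum1/(n_i-1)$. The patterns $(s_1,\dots,s_{r-1},s_r-1)$ with $r\ge2$ are called \emph{exceptional}. They have cost $1$.

\begin{lemma}\label{knap}
A pattern of cost $\kappa\le1$ that is not exceptional has length $\Lambda\le\kappa+\gamma-1$.
\end{lemma}
Proof: We must show that $\sum1/(n_i(n_i-1))\le\gamma-1$. This is clear if $n_i=s_i$ for all $i\le r$. Otherwise let $k$ be the first index with $n_k\ne s_k$. Then $\sum_{i\ge k}1/n_i\le1/(s_k-1)$, so $n_k\ge s_k-1$. Equality would make the pattern exceptional. Hence $n_i-1\ge s_k$ for all $i\ge k$, and
\[
 \sum_{i\ge k}\frac1{n_i(n_i-1)}\le\frac1{s_k(s_k-1)} .
\]
Adding the terms with $i<k$ proves the lemma. \hfill$\square$

\bigskip\noindent
\textbf{Proof of Theorem \ref{sylv}.}

\emph{Step 1: reduction.} For the upper bounds we may assume, by scaling, that $\Psi(1,X^{(j)})\le\epsilon$ for all $j$. Put $X=\sum_jX^{(j)}$. Let $m_j$ be the mean of $X^{(j)}$, let $2d_j$ be its Gaussian variance, and let $\overline\Pi_j(x)$ be its rate of claims larger than $x$. The general Pollaczek--Khinchine formula \cite[Chapter 8]{Ky} states that
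\[
 E\,e^{-zM(X^{(j)})}=\frac{m_j}{m_j+d_jz+\int_0^\infty(1-e^{-zx})\overline\Pi_j(x)\,dx}.
\]
So $M(X^{(j)})$ is distributed as a subordinator with drift $d_j$ and L\'evy density $\overline\Pi_j$, stopped at an independent exponential time of rate $m_j$.

Put $q_j=m_j+\int_1^\infty\overline\Pi_j$. Let $Z_j$ be the value, at an independent standard exponential time $\zeta$, of a subordinator with drift $d_j/q_j$ and L\'evy density $\nu_j=\overline\Pi_j/q_j$ on $(0,1]$. Each $\nu_j$ is non-increasing. Define $m$, $q$, $\nu$ and $Z$ in the same way for $X$. By independence the characteristics add. So the drift and the density $\nu$ attached to $Z$ are the averages of those attached to the $Z_j$, with the weights $w_j=q_j/q$.

With probability $m_j/q_j$ the stopping comes before any jump larger than $1$. Given this event, the stopped value has the law of $Z_j$. Writing $\pi_j=P(Z_j>1)$, we get
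\[
 \frac{m_j}{q_j}(1-\pi_j)=1-\Psi(1,X^{(j)})\ge1-\epsilon .
\]
In particular $\pi_j\le\epsilon$. In the same way, for every $b>0$,
\begin{equation}\label{reduce}
 1-\Psi(b,X)\ge\frac mq\,P(Z\le b)\ge(1-\epsilon)\,P(Z\le b)\sum_j\frac{w_j}{1-\pi_j}.
\end{equation}
Put $\delta=\sum_jw_j\pi_j\le\epsilon$. If $\delta=0$, all the $Z_j$ and $Z$ vanish, and $\Psi(1,X)\le\epsilon$. So we assume $\delta>0$.

For a cut-off $0<a\le1$ put
\[
 g_j(z)=\frac{d_j}{q_j}z+\int_0^a(e^{zx}-1)\nu_j(x)\,dx,\qquad g=\sum_jw_jg_j .
\]
Let $R_j$ solve $g_j(R_j)=1$, with $R_j=\infty$ if $g_j=0$. Suppose $R_j<\infty$, and let $\xi$ be the subordinator of $Z_j$ with its jumps larger than $a$ removed. Then $e^{R_j\xi(t)}1_{\{t<\zeta\}}$ is a martingale. Stopping it at the first passage above $b$ gives Lundberg's bounds
\begin{equation}\label{lund}
 e^{-R_j(b+a)}\le P(\xi(\zeta)>b)\le e^{-R_jb},\qquad\text{whence}\quad\pi_j\ge e^{-(1+a)R_j}.
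\end{equation}
The function $g_j$ is convex, and $x\mapsto(e^{zx}-1)/(e^{R_jx}-1)$ is non-decreasing when $z\ge R_j$. Therefore
\begin{equation}\label{gj}
 g_j(z)\le\frac z{R_j}\quad(0\le z\le R_j),\qquad g_j(z)\le\frac{e^{az}-1}{e^{aR_j}-1}\quad(z\ge R_j).
\end{equation}

\emph{Step 2: $\Gamma(\epsilon)\le4$.} Take $a=1$, let $g(R)=1$, and put $G(z)=\omega(e^{-2z})=1/(e^{2z}-1)$. We claim that
\[
 G(R_j)\ge G(2R)\,(2g_j(R)-1).
\]
If $R_j\ge2R$, then $g_j(R)\le1/2$. If $R\le R_j<2R$, then $g_j(R)\le1$ and $G(R_j)\ge G(2R)$. If $R_j<R$, then (\ref{gj}) gives $g_j(R)\le G(R_j)/G(R)$, and we have $G(R)\ge2G(2R)$. This proves the claim.

We average the claim with the weights $w_j$, and use (\ref{lund}) for the $Z_j$ and its analogue for $Z$. This gives
\[
 \sum_jw_j\,\omega(\pi_j)\ge G(2R)\ge\omega(P(Z>4)).
\]
Since $1+\omega(p)=1/(1-p)$, inequality (\ref{reduce}) yields $\Psi(4,X)\le\epsilon$.

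\medskip
\emph{Step 3: estimates for small $\epsilon$.} Fix $\gamma<b<2$. By (\ref{reduce}) and Jensen's inequality, $\Psi(b,X)\le\epsilon$ will follow if we show that $P(Z>b)\le\delta$. Put $\eta=(b-\gamma)/6$, and fix an integer $n_0$ such that $a=(1+\eta)/n_0\le\eta$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $\epsilon\to0$ and are uniform in the family $(X^{(j)})$.

Fix $n\ge2$ and $1/n<x\le1$. Since $\nu_j\ge\nu_j(x)$ on $(0,x]$, the subordinator of $Z_j$ contains jumps that are uniform on $(0,x)$ and arrive at rate $\beta=x\nu_j(x)$. Hence
\[
 \pi_j\ge\bigl(\beta/(1+\beta)\bigr)^nB,
\]
where $B>0$ is the probability that $n$ such jumps add up to more than $1$. As $\pi_j\le\epsilon$, this gives $\beta\le(1+o(1))(\pi_j/B)^{1/n}$. By Jensen's inequality, $x\nu(x)\le(1+o(1))(\delta/B)^{1/n}$. If $x\le1/(n-1)$, then $B=(n-1/x)^n/n!$, and therefore
\begin{equation}\label{dens}
 \nu(x)\le(1+o(1))\frac{(n!\,\delta)^{1/n}}{nx-1}.
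\end{equation}
Call a jump $x$ \emph{large} if $x>a$. It has \emph{class} $n\in\{2,\dots,n_0\}$ if $(1+\eta)/n<x\le(1+\eta)/(n-1)$. By the above, the jumps of class $n$ arrive at rate $O(\delta^{1/n})$.

For the remaining part of $Z$, put $z=(1-2\eta)\log(1/\delta)$ and $z'=z/(1-\eta)$. If $R_j\ge z'$, then $g_j(z)\le1-\eta$ by (\ref{gj}). For small $\epsilon$ we have $e^{aR_j}\ge2$ for all $j$, by (\ref{lund}). So if $R_j<z'$, then
\[
 g_j(z)\le g_j(z')\le2e^{a(z'-R_j)}\le2\pi_je^{(1+a)z'} .
\]
Since $(1+a)(1-2\eta)<1-\eta$, we conclude that
\[
 g(z)\le1-\eta+2\delta e^{(1+a)z'}=1-\eta+o(1).
\]

Let $Z_0$ be $Z$ minus its large jumps. The classes of the large jumps before $\zeta$ form a random pattern. Fix a pattern with $r$ entries and cost $\kappa$. Given $\zeta=t$, it is contained in the random pattern with probability $O(t^r\delta^\kappa)$. Independently, $Z_0>y$ has conditional probability at most $e^{tg(z)-zy}$. We integrate against $e^{-t}dt$. The fixed pattern is contained in the random one with probability $O(\delta^\kappa)$, and
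\begin{equation}\label{pattern}
 P(\text{the random pattern is the fixed one, and }Z_0>y)=O\bigl(\delta^{\kappa+(1-2\eta)y}\bigr).
\end{equation}

\emph{Step 4: $\limsup\Gamma(\epsilon)\le\gamma$.} A pattern of cost greater than $1$ contains one of cost greater than $1$ with at most $n_0+1$ entries. There are finitely many of the latter, so this case has probability $o(\delta)$. There are also finitely many patterns of cost $\kappa\le1$.

If such a pattern is not exceptional, Lemma \ref{knap} bounds the sum of the large jumps by $\kappa+\gamma-1+2\eta$. So $Z>b$ requires $Z_0>1-\kappa+4\eta$. The exponent in (\ref{pattern}) is then at least $1+2\eta-8\eta^2>1$, and the contribution is $o(\delta)$.

It remains to treat an exceptional pattern $(n_1,\dots,n_r)$. Put $\Delta=\Lambda-\gamma$. For $r=2$ the pattern is $(2,2)$, and $\Delta=2-\gamma<0.31$. For $r\ge3$, with $n=n_r\ge6$,
\[
 \Delta<\frac1{n-1}-\frac1n-\frac1{n(n+1)}=\frac2{n(n^2-1)},
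\]
so $n_i(n_i-1)\Delta\le2/7$ for all $i$. In both cases $\Lambda\le2$.

The event $Z_0>\eta$ contributes $o(\delta)$, by (\ref{pattern}). Outside it, $Z>b$ forces the large jumps $x_1,\dots,x_r$ to have a sum greater than $b-\eta$. The non-negative numbers $(1+\eta)/(n_i-1)-x_i$ then have a sum less than $(1+\eta)\Lambda-b+\eta\le\Delta$. So we may assume $\Delta>0$. The vector $(x_i)$ lies in a simplex of volume $\Delta^r/r!$, on which $x_i\ge x_i^0:=1/(n_i-1)-\Delta>1/n_i$.

Since $E(\zeta^r)=r!$, the expected number of ordered $r$-tuples of distinct jumps that lie in this simplex is at most $\prod_i\Delta\,\nu(x_i^0)$. By (\ref{dens}), and because the cost is $1$, this is at most
\[
 (1+o(1))\,\delta\prod_{i=1}^r\frac{(n_i!)^{1/n_i}(n_i-1)\Delta}{1-n_i(n_i-1)\Delta}.
\]
For $r\ge3$ each factor is at most $2/5$, because $(n!)^{1/n}\le n$. For $r=2$ every pair is counted twice, and half the product equals $(\Delta/(1-2\Delta))^2<0.67$. Altogether
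\[
 P(Z>b)\le\Bigl(0.67+\sum_{r\ge3}(2/5)^r+o(1)\Bigr)\delta\le(0.78+o(1))\,\delta .
\]
Thus $\Gamma(\epsilon)\le b$ for all small $\epsilon$.

\medskip
\emph{Step 5: $\liminf\Gamma(\epsilon)\ge\gamma$.} Let $0<b<\gamma$, and choose $r$ with $\sum_{j\le r}1/(s_j-1)>b$. Let $X^{(1)},\dots,X^{(r)}$ be independent. Give $X^{(j)}$ premium rate $1$ and claims of size $1/(s_j-1)$ at Poisson rate $(s_j-1)\epsilon^{1/s_j}$.

By the Pollaczek--Khinchine formula, $M(X^{(j)})$ is a geometric sum of variables uniform on $(0,1/(s_j-1))$. It has at least $k$ terms with probability $\epsilon^{k/s_j}$. It needs $s_j$ terms to exceed $1$, so $\rho_\epsilon(X^{(j)})\le1$.

For the sum $X$, the geometric sum continues at each stage with a term of the $j$th kind with probability $\epsilon^{1/s_j}/r$. Considering one term of each kind, we get
\[
 \Psi(b,X)\ge C\,\epsilon^{1/s_1+\dots+1/s_r},
\]
where $C>0$ does not depend on $\epsilon$. The exponent is less than $1$. Hence $\rho_\epsilon(X)>b$ for all small $\epsilon$. \hfill$\square$

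\bigskip\noindent
\textbf{Proof of Theorem \ref{walk}.}
We have seen that profitable random walks are regular, with $\underline\Psi=\overline\Psi=\Psi$. Apply Theorem \ref{regular} with $K^{(j)}=\rho_\epsilon(X^{(j)})+\eta$ and let $\eta\downarrow0$. This gives the inequality.

For sharpness, fix $\epsilon$ and take $n$ subsidiaries, each with annual premium $1$, so that $J=n$. Define $\beta$ by $\beta/(1-\beta)=\epsilon n/(n-1)$. The years are independent, and each is bad with probability $\beta$. A good year has no claims. In a bad year one subsidiary, chosen uniformly, has claims $1$, and all the others have claims $2$.

Each $X^{(j)}$ has steps $+1$, $0$ and $-1$, and the probability of $-1$ is $\epsilon$ times that of $+1$. So it is profitable, $\Psi(0,X^{(j)})=\epsilon$ and $\rho_\epsilon(X^{(j)})=0$.

The sum $X$ has steps $n$ and $-(n-1)$. For large $n$, the bad years outnumber the good ones at some time with probability $\beta/(1-\beta)=\epsilon+\epsilon/(n-1)$. If there have been $l$ good years at the first such time, then $X$ equals $l-(n-1)$ at that time. As $\beta$ stays bounded away from $1/2$, the probability that this time is finite with $l\ge\sqrt n$ is $O(e^{-C\sqrt n})$, for some $C>0$. Hence
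\[
 \Psi(n-1-\sqrt n,X)\ge\epsilon+\frac{\epsilon}{n-1}-O(e^{-C\sqrt n})>\epsilon
\]
for large $n$. So $\rho_\epsilon(X)/J\to1$, while all the stand-alone equities are zero. \hfill$\square$

\end{document}
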